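\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bd}{\bm{d}}
\newcommand{\be}{\bm{e}}
\newcommand{\bq}{\bm{q}}
\newcommand{\bh}{\bm{h}}
\newcommand{\bQ}{\bm{Q}}
\newcommand{\bT}{\bm{T}}
\newcommand{\bW}{\bm{W}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bze}{\bm{\zeta}}

\title{A Duality-Free Proof of the Tractable Reformulation of Two-stage Stochastic Programs over $\infty$-Wasserstein Balls}
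\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A distributionally robust two-stage stochastic program (DRTSP) prices a first-stage decision by its largest expected recourse cost over a set of distributions. Xie (2019) showed that, for an $\infty$-Wasserstein ball with $L_\infty$ reference distance and a technology matrix of one sign, this cost is an average of values of linear programs, even if both the objective and the constraints are uncertain. His proof imports a reformulation theorem for Wasserstein balls, dualizes the recourse problem to obtain a bilinear program, and dualizes again. This paper gives a short, self-contained proof that stays in the primal space and constructs a worst-case distribution. The constraint parameters of each sample move to a corner of a box. The objective parameters are chosen one at a time, using the connectedness of an interval. No duality, separation or minimax theorem is invoked. The proof allows infeasible recourse and needs the sign condition only column by column. The same two lemmas give Xie's other two theorems for continuous support.

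\medskip
\noindent\emph{Key words:} distributional robustness, two-stage program, Wasserstein distance, worst-case distribution, elementary proof.
\end{abstract}

\section{Introduction}

\subsection{Setting}

We work with the distributionally robust two-stage stochastic program (DRTSP) of \citet{xie2019}:
\begin{equation}\label{eq:drtsp}
v^*=\min_{\bx\in\cX}\ \bm{c}^\top\bx+\cZ(\bx),
\qquad
\cZ(\bx)=\sup_{\Pb\in\cP}\E_{\Pb}[Z(\bx,\tilde{\bxi})].
\end{equation}
The first-stage decision $\bx$ ranges over $\cX\subseteq\R^{n_1}$. For a realization $\bxi=(\bxi_q,\bxi_T)$ in the support $\Xi\subseteq\R^{m_1}\times\R^{m_2}$, the recourse cost is
\begin{equation}\label{eq:recourse}
Z(\bx,\bxi)=\min_{\by\in\R^{n_2}}\left\{(\bQ\bxi_q+\bq)^\top\by:\ \bT(\bx)\bxi_T+\bW\by\ge\bh(\bx)\right\}.
\end{equation}
Here $\bQ\in\R^{n_2\times m_1}$, $\bq\in\R^{n_2}$ and $\bW\in\R^{\ell\times n_2}$ are fixed, while $\bT(\bx)\in\R^{\ell\times m_2}$ and $\bh(\bx)\in\R^\ell$ are affine in $\bx$.

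The data are samples $\bze^j=(\bze^j_q,\bze^j_T)\in\Xi$, $j\in[N]$, with empirical distribution $\widehat{\Pb}$. Given $\theta\ge0$ and $p\in[1,\infty]$, the ambiguity set is
\[
\cP=\left\{\Pb:\ \Pb(\Xi)=1,\ W^\infty(\Pb,\widehat{\Pb})\le\theta\right\},
\qquad
W^\infty(\Pb,\widehat{\Pb})=\inf_{\mathbb{Q}}\ \operatorname*{ess\,sup}_{(\bxi,\bze)\sim\mathbb{Q}}\|\bxi-\bze\|_p,
\]
where $\mathbb{Q}$ ranges over the couplings of $\Pb$ and $\widehat{\Pb}$. The main theorem of \citet[Theorem~1]{xie2019} evaluates $\cZ(\bx)$ by $N$ linear programs when $p=\infty$ and $\bT(\bx)$ is entrywise nonnegative or entrywise nonpositive. Our purpose is to prove it more simply.

\subsection{Related Literature}

Three lines of work bear on the proof.
\begin{enumerate}[label=(\roman*),wide=0pt]
\item \emph{Wasserstein ambiguity sets.} \citet{hk2018} give conic reformulations of DRTSP for Wasserstein distances of finite order. For order $\infty$, \citet{bss2018} show that a worst-case expectation is an average of suprema over balls around the samples. General versions appear in \citet[Section~5.1]{zyg2022} and \citet[Proposition~6.16]{ksw2025}. Lemma~\ref{lem:ball} below is an easy special case, proved by the trivial half of the coupling criterion of \citet{strassen1965}.

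The only earlier proof of Theorem~\ref{thm:main} that we know is that of \citet{xie2019}. It cites the identity of \citet{bss2018} and applies strong duality to \eqref{eq:recourse}, which gives a bilinear program. It then eliminates $\bxi_T$ through a dual norm, linearizes that norm by the sign condition, and applies strong duality again to return to $\by$.

\item \emph{Static recourse and monotone costs.} That one recourse decision can serve a whole uncertainty set is a known phenomenon for constraint-wise uncertainty; see \citet{bggn2004} and \citet{mdh2018}. These results do not apply as stated, since they assume compactness and since a coordinate of $\bxi_T$ may enter many constraints. For costs that are monotone in the random parameters, \citet{abrw2026} obtain a worst-case distribution in an $\infty$-Wasserstein ball by shifting the samples and using stochastic dominance. We treat $\bxi_T$ in the same way, but $Z$ need not be monotone in $\bxi_q$.

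\item \emph{Elementary minimax arguments.} Lemma~\ref{lem:two} is classical: it is the two-function case of the alternative of \citet{fgh1957}. Reducing to two functions goes back to \citet{kneser1952}. The connectedness argument belongs to the level set method of \citet{joo1980}; see also \citet{komiya1988} and \citet{fk2006}. Fixing one coefficient at a time is the pattern of the usual proof of the Hahn--Banach theorem.
\end{enumerate}
We claim none of these ideas as new. What we add is a primal argument in which their simplest cases, each proved here in a few lines, suffice for the whole theorem.

\subsection{Contributions}
\begin{enumerate}[label=(\roman*)]
\item We prove Xie's main theorem from the definitions. The complete argument is Lemmas~\ref{lem:ball} and~\ref{lem:two} and the two steps in Section~\ref{sec:general}. The bilinear program and both uses of strong duality disappear, and the Wasserstein step is proved instead of cited.
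\item The proof exhibits a worst-case distribution. It also allows each column of $\bT(\bx)$ its own sign, which is the weakest condition on $\bT(\bx)$ alone under which the formula holds.
\item We derive Theorems~2 and~3 of \citet{xie2019} from the same lemmas. We do not revisit his results on binary support or NP-hardness.
\end{enumerate}

Section~\ref{sec:prelim} proves the two lemmas, Section~\ref{sec:cont} proves the reformulations, and Section~\ref{sec:conclusion} concludes.

\medskip
\noindent\emph{Notation:} We write $[n]=\{1,\dots,n\}$, $\be$ for the vector of ones, $\be_i$ for the $i$th unit vector, and $|\bT|$ for the entrywise absolute value of $\bT$. The exponent $p^*$ satisfies $1/p+1/p^*=1$. The symbol $\min$ denotes the optimal value of a program, which is $+\infty$ if the program is infeasible. Within proofs $\bx$ is fixed, and we abbreviate $\bT(\bx)$, $\bh(\bx)$ and $Z(\bx,\bxi)$ to $\bT$, $\bh$ and $Z(\bxi)$.

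\section{Preliminaries}\label{sec:prelim}

\citet{xie2019} assumes sufficiently expensive recourse, meaning that the dual of \eqref{eq:recourse} is feasible for every $\bxi\in\Xi$. We assume only the following consequence, whose role is to exclude $\infty-\infty$ from the averages below.
\begin{itemize}
\item (No Unbounded Sample) $Z(\bx,\bze^j)>-\infty$ for all $\bx\in\cX$ and $j\in[N]$.
\end{itemize}
It is a consequence because a dual feasible $\bm\pi\ge\bm0$ bounds the cost of every feasible $\by$ from below: $(\bQ\bxi_q+\bq)^\top\by=\bm\pi^\top\bW\by\ge\bm\pi^\top(\bh-\bT\bxi_T)$.

Let $B^j=\{\bxi\in\Xi:\|\bxi-\bze^j\|_p\le\theta\}$. The first lemma says that it is enough to find a worst point in each $B^j$.

\begin{lemma}\label{lem:ball}
Suppose that, for each $j\in[N]$, the function $Z(\bx,\cdot)$ attains its maximum $v_j\in(-\infty,\infty]$ over $B^j$ at $\bxi^j$. Then $\cZ(\bx)=\frac1N\sum_{j\in[N]}v_j$, and the empirical distribution $\Pb^*$ of $\bxi^1,\dots,\bxi^N$ is a worst-case distribution.
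\end{lemma}

\begin{proof}
Pairing $\bxi^j$ with $\bze^j$ shows that $\Pb^*\in\cP$. Take $\Pb\in\cP$ and $a\in\R$, and put $J=\{j:v_j\le a\}$. For each $\varepsilon>0$, some coupling of $\Pb$ and $\widehat{\Pb}$ moves mass by at most $\theta+\varepsilon$. Hence $\Pb$ gives mass at least $|J|/N$ to the points within distance $\theta+\varepsilon$ of the finite set $\{\bze^j:j\in J\}$. Letting $\varepsilon\downarrow0$ yields
\begin{equation}\label{eq:dominance}
\Pb\{Z\le a\}\ \ge\ \Pb\Big(\bigcup_{j\in J}B^j\Big)\ \ge\ \frac{|J|}{N}\ =\ \Pb^*\{Z\le a\}.
\end{equation}
As $a$ is arbitrary, $\E_{\Pb}[Z]\le\E_{\Pb^*}[Z]=\frac1N\sum_jv_j$.\footnote{The function $Z$ is Borel, since $\{Z<a\}$ is the projection of a $\sigma$-compact set of pairs $(\bxi,\by)$. If all $v_j$ are finite, then \eqref{eq:dominance} bounds $Z$ from above $\Pb$-almost surely, so $\E_\Pb[Z]$ exists. Otherwise $\Pb^*$ alone gives $\cZ(\bx)=+\infty$.}
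\end{proof}

The second lemma replaces a maximum of two functions by an average without losing a lower bound.

\begin{lemma}\label{lem:two}
Let $Y\subseteq\R^n$ be convex, let $f_0,f_1:\R^n\to\R$ be continuous and convex, and let $v\in[-\infty,\infty]$. If $\max\{f_0,f_1\}\ge v$ on $Y$, then $f_t:=(1-t)f_0+tf_1\ge v$ on $Y$ for some $t\in[0,1]$.
\end{lemma}

\begin{proof}
Otherwise each convex set $S_t=\{\by\in Y:f_t(\by)<v\}$ is nonempty. The difference $f_1-f_0$ has no zero in $S_t$, since at a zero we would have $\max\{f_0,f_1\}=f_t<v$. So it has a constant sign $\sigma(t)$ on $S_t$. A point of $S_t$ lies in $S_{t'}$ for all $t'$ near $t$, so $\sigma$ is locally constant, hence constant on $[0,1]$. But $f_0<v\le f_1$ on $S_0$ and $f_1<v\le f_0$ on $S_1$, so $\sigma(0)\ne\sigma(1)$.
\end{proof}

\section{Continuous Support: Primal Proofs of the Reformulations}\label{sec:cont}

We begin with the main theorem, in which both $\bxi_q$ and $\bxi_T$ are random. The two later subsections treat one kind of uncertainty at a time and are not needed for it.

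\subsection{Reformulation I: General DRTSP with $L_\infty$ Reference Distance}\label{sec:general}

Theorem~1 of \citet{xie2019} is the case of the following statement in which all columns have the same sign.

\begin{theorem}\label{thm:main}
Let $\Xi=\R^{m_1}\times\R^{m_2}$ and $p=\infty$. If each column of $\bT(\bx)$ is nonnegative or nonpositive, then
\begin{equation}\label{eq:main}
\cZ(\bx)=\frac1N\sum_{j\in[N]}\min_{\by\in\R^{n_2}}\left\{(\bQ\bze_q^j+\bq)^\top\by+\theta\|\bQ^\top\by\|_1:\ \bT(\bx)\bze_T^j+\bW\by-\theta|\bT(\bx)|\be\ge\bh(\bx)\right\}.
\end{equation}
\end{theorem}

\begin{proof}
Fix $j$, and let $Y$, $F$ and $v_j$ be the feasible set, objective function and optimal value of the $j$th program in \eqref{eq:main}. By Lemma~\ref{lem:ball}, it suffices to show that $Z\le v_j$ on $B^j$ and that $Z\ge v_j$ at one point of $B^j$.

\smallskip
\emph{Step 1: $Z\le v_j$ on $B^j$.} For $\bxi\in B^j$ we have $\bT\bxi_T\ge\bT\bze_T^j-\theta|\bT|\be$ and $(\bQ\bxi_q+\bq)^\top\by\le F(\by)$. So every $\by\in Y$ is feasible in \eqref{eq:recourse} and costs at most $F(\by)$.

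\smallskip
\emph{Step 2: $Z\ge v_j$ at one point.} We have $F\ge v_j$ on $Y$, and we remove the absolute values from $F$ one at a time. With $g_i(\by)=(\bQ^\top\by)_i$, write
\[
F=G+\theta|g_1|=\max\{G-\theta g_1,\ G+\theta g_1\},
\]
where $G$, the sum of the other terms, is continuous and convex. Lemma~\ref{lem:two} gives $u_1\in[-\theta,\theta]$ with $G+u_1g_1\ge v_j$ on $Y$. Applying the same step to this new function and $\theta|g_2|$, and so on up to $\theta|g_{m_1}|$, we obtain $\bu\in[-\theta,\theta]^{m_1}$ with
\begin{equation}\label{eq:linear}
\big(\bQ(\bze_q^j+\bu)+\bq\big)^\top\by\ge v_j\qquad\text{for all }\by\in Y.
\end{equation}
Let $\bm{s}\in\{-1,1\}^{m_2}$ list the signs of the columns of $\bT$, so that $\bT\bm{s}=|\bT|\be$, and put
\[
\bxi^j=(\bze_q^j+\bu,\ \bze_T^j-\theta\bm{s})\in B^j.
\]
At $\bxi^j$ the feasible set of \eqref{eq:recourse} is exactly $Y$, so \eqref{eq:linear} says that $Z(\bxi^j)\ge v_j$.
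\end{proof}

Several comments on the statement and the proof are in order.
\begin{enumerate}[label=(\roman*)]
\item The set $Y$ may be unbounded or empty, and $\theta$ may be zero; no case needs separate treatment. The proof uses no minimizer. Each program in \eqref{eq:main} becomes a linear program once $\|\cdot\|_1$ is linearized, so its value is attained whenever it is finite.

\item By \eqref{eq:dominance}, the recourse cost under $\Pb^*$ stochastically dominates the cost under every $\Pb\in\cP$. Thus $\Pb^*$ is also worst for value-at-risk and conditional value-at-risk.

\item The column condition cannot be relaxed without restricting the other data. Take $N=1$, $\bze^1=\bm0$, $\bW=\bm{I}$, $\bQ=\bm0$, $\bq=\be$, $\bh=\bm0$ and $\theta>0$. Then $Z(\bxi)=-\be^\top\bT\bxi_T$, so $\cZ(\bx)=\theta\|\bT^\top\be\|_1$. The right side of \eqref{eq:main} is $\theta\be^\top|\bT|\be$, and the two agree only if no column has entries of both signs.

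\item The theorem itself contains a theorem of the alternative, so every proof must establish or cite one. Take $N=1$, $\bze^1=\bm0$, $\bT=\bm0$, $\bq=\bm0$ and $\theta=1$, and let the constraints describe the unit simplex $\Delta$. Then \eqref{eq:main} reads $\max_{\|\bu\|_\infty\le1}\min_k(\bQ\bu)_k=\min_{\by\in\Delta}\|\bQ^\top\by\|_1$, which implies Gordan's theorem. In our proof, Lemma~\ref{lem:two} does all of this work.
\end{enumerate}

Substituting \eqref{eq:main} into \eqref{eq:drtsp}, with one copy of $\by$ per sample, gives the deterministic equivalent of \citet[Proposition~1]{xie2019}.

\begin{proposition}
If the hypotheses of Theorem~\ref{thm:main} hold for every $\bx\in\cX$, then
\begin{align*}
v^*=\min_{\bx\in\cX,\ \by^1,\dots,\by^N}\quad&\bm{c}^\top\bx+\frac1N\sum_{j\in[N]}\left[(\bQ\bze_q^j+\bq)^\top\by^j+\theta\|\bQ^\top\by^j\|_1\right]\\
\text{\rm s.t.}\quad&\bT(\bx)\bze_T^j+\bW\by^j-\theta|\bT(\bx)|\be\ge\bh(\bx),\qquad j\in[N].
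\end{align*}
\end{proposition}

The next example shows why Step~2 cannot simply send $\bxi_q$ to a corner as well.

\begin{example}
Let $Z(\bxi)=\min_y\{\xi_qy:|y|\le1+\xi_T\}$, with $N=1$, $\bze^1=\bm0$ and $0<\theta<1$. Then $Y=[\theta-1,1-\theta]$, $F(y)=\theta|y|$ and $v_1=0$. Only $u=0$ satisfies \eqref{eq:linear}, so $\bxi^1=(0,-\theta)$. At the four corners of $B^1$ the cost is $-\theta(1\pm\theta)<0$.
\end{example}

\subsection{Reformulation II: Objective Uncertainty Only}

When $\bxi_T$ is deterministic, any reference distance is allowed. \citet[Theorem~2]{xie2019} proves this by conic duality; Lemma~\ref{lem:two} is again enough.

\begin{theorem}\label{thm:obj}
Let $\Xi=\R^{m_1}\times\{\bxi_T\}$ and $p\in[1,\infty]$. Then
\[
\cZ(\bx)=\frac1N\sum_{j\in[N]}\min_{\by\in\R^{n_2}}\left\{(\bQ\bze_q^j+\bq)^\top\by+\theta\|\bQ^\top\by\|_{p^*}:\ \bT(\bx)\bxi_T+\bW\by\ge\bh(\bx)\right\}.
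\]
\end{theorem}

\begin{proof}
Let $Y$ and $v_j$ be the feasible set and value of the $j$th program, and put $\bd=\bQ\bze_q^j+\bq$. H\"older's inequality gives $Z\le v_j$ on $B^j$.

For $\varepsilon>0$, choose a finite $\varepsilon$-net $\bu^1,\dots,\bu^K$ in the $\|\cdot\|_p$-ball of radius $\theta+\varepsilon$ about $\bm0$. For every $\bm{w}$ we have $\max_k\bm{w}^\top\bu^k\ge(\theta+\varepsilon)\|\bm{w}\|_{p^*}-\varepsilon\|\bm{w}\|_{p^*}=\theta\|\bm{w}\|_{p^*}$. Hence
\[
\max_{k\in[K]}\ (\bd+\bQ\bu^k)^\top\by\ge v_j\qquad\text{for all }\by\in Y.
\]
Apply Lemma~\ref{lem:two} to the first of these linear functions and the maximum of the others. The inequality then holds for the $K-1$ vectors $(1-t)\bu^1+t\bu^k$, $k\ge2$, which lie in the same ball. Repeating leaves a single vector $\bu_\varepsilon$. A cluster point $\bu$ of $\bu_\varepsilon$ as $\varepsilon\downarrow0$ has $\|\bu\|_p\le\theta$ and $(\bd+\bQ\bu)^\top\by\ge v_j$ on $Y$. So $Z\ge v_j$ at $(\bze_q^j+\bu,\bxi_T)\in B^j$, and Lemma~\ref{lem:ball} applies.
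\end{proof}

Finite minima are attained here too. For $\theta=0$ the program is linear. For $\theta>0$, the image of $Y$ under $\by\mapsto(\bd^\top\by,\bQ^\top\by)$ is a polyhedron, hence closed, and its first coordinate is at least $Z(\bze^j)>-\infty$. The objective therefore has compact sublevel sets on this image.

\subsection{Reformulation III: Constraint Uncertainty Only}

When $\bxi_q$ is deterministic and $p=1$, Lemma~\ref{lem:ball} alone yields \citet[Theorem~3]{xie2019}.

\begin{theorem}\label{thm:con}
Let $\Xi=\{\bxi_q\}\times\R^{m_2}$ and $p=1$. Then
\[
\cZ(\bx)=\frac1N\sum_{j\in[N]}\max_{r\in\{-1,1\},\,i\in[m_2]}\ \min_{\by\in\R^{n_2}}\left\{(\bQ\bxi_q+\bq)^\top\by:\ \bT(\bx)(\bze_T^j-\theta r\be_i)+\bW\by\ge\bh(\bx)\right\}.
\]
\end{theorem}

\begin{proof}
The set $B^j$ is the convex hull of the $2m_2$ points $(\bxi_q,\bze_T^j-\theta r\be_i)$. Suppose that $Z<a$ at all of them, and choose at each a feasible decision of cost less than $a$. A convex combination of these decisions is feasible at the same combination of the points and costs less than $a$. So $Z<a$ on $B^j$. Thus $Z$ attains its maximum over $B^j$ at one of the $2m_2$ points, and Lemma~\ref{lem:ball} applies.
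\end{proof}

\section{Conclusion}\label{sec:conclusion}

Xie's reformulation of DRTSP follows from two direct comparisons. A decision feasible in \eqref{eq:main} is feasible throughout the box around its sample, and at one point of that box no decision does better than the value of that program. Monotonicity gives the constraint parameters of this point, and the connectedness of an interval gives its objective parameters. Moving each sample to its point produces a worst-case distribution.

\begin{thebibliography}{99}\small

\bibitem[Aigner et~al.(2026)]{abrw2026}
Aigner K-M, Betz M, R\"osel F, Weidner L (2026) The value of information and the distributionally robust solution. arXiv:2612.39687.

\bibitem[Ben-Tal et~al.(2004)]{bggn2004}
Ben-Tal A, Goryashko A, Guslitzer E, Nemirovski A (2004) Adjustable robust solutions of uncertain linear programs. \emph{Math. Program.} 99:351--376.

\bibitem[Bertsimas et~al.(2018)]{bss2018}
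Bertsimas D, Shtern S, Sturt B (2018) A data-driven approach to multistage stochastic linear optimization. Preprint; published in \emph{Management Sci.} 69(1), 2023.

\bibitem[Fan et~al.(1957)]{fgh1957}
Fan K, Glicksberg I, Hoffman AJ (1957) Systems of inequalities involving convex functions. \emph{Proc. Amer. Math. Soc.} 8:617--622.

\bibitem[Frenk and Kassay(2006)]{fk2006}
Frenk JBG, Kassay G (2006) The level set method of Jo\'o and its use in minimax theory. \emph{Math. Program.} 105:145--155.

\bibitem[Hanasusanto and Kuhn(2018)]{hk2018}
Hanasusanto GA, Kuhn D (2018) Conic programming reformulations of two-stage distributionally robust linear programs over Wasserstein balls. \emph{Oper. Res.} 66:849--869.

\bibitem[Jo\'o(1980)]{joo1980}
Jo\'o I (1980) A simple proof for von Neumann's minimax theorem. \emph{Acta Sci. Math. (Szeged)} 42:91--94.

\bibitem[Kneser(1952)]{kneser1952}
Kneser H (1952) Sur un th\'eor\`eme fondamental de la th\'eorie des jeux. \emph{C. R. Acad. Sci. Paris} 234:2418--2420.

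\bibitem[Komiya(1988)]{komiya1988}
Komiya H (1988) Elementary proof for Sion's minimax theorem. \emph{Kodai Math. J.} 11:5--7.

\bibitem[Kuhn et~al.(2025)]{ksw2025}
Kuhn D, Shafiee S, Wiesemann W (2025) Distributionally robust optimization. \emph{Acta Numerica} 34; arXiv:2411.02549.

\bibitem[Marandi and den Hertog(2018)]{mdh2018}
Marandi A, den Hertog D (2018) When are static and adjustable robust optimization problems with constraint-wise uncertainty equivalent? \emph{Math. Program.} 170:555--568.

\bibitem[Strassen(1965)]{strassen1965}
Strassen V (1965) The existence of probability measures with given marginals. \emph{Ann. Math. Statist.} 36:423--439.

\bibitem[Xie(2019)]{xie2019}
Xie W (2019) Tractable reformulations of distributionally robust two-stage stochastic programs with $\infty$-Wasserstein distance. arXiv:1908.08454. A revised version appeared in \emph{Oper. Res. Lett.} 48 (2020); our numbering and description refer to the arXiv version.

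\bibitem[Zhang et~al.(2022)]{zyg2022}
Zhang L, Yang J, Gao R (2022) A short and general duality proof for Wasserstein distributionally robust optimization. arXiv:2205.00362.

\end{thebibliography}

\end{document}
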